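\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Po}{\mathbb{P}_{\theta_0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\est}{\widehat{\alpha}^*_\phi(\theta)}

\begin{document}
\begin{center}
{\LARGE A Short Proof of Asymptotic Normality\\[2mm] for Bayesian Estimation via Divergences}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We give a short proof of Cherfi's limit theorem for dual $\phi$-divergence Bayes type estimators. One elementary inequality takes the random score out of the integral, and ordinary dominated convergence handles what is left. The original proof uses a separation condition that its statement omits. We state this condition and show that the theorem is false without it.}
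\vspace{3mm}\hrule

\section{Introduction}

A Bayes type estimator is obtained by putting an empirical criterion in place of the log-likelihood in Bayes' formula, see \cite{Hanousek1990} and \cite{ChernozhukovHong2003}. \cite{Cherfi2011} chose the dual form of a $\phi$-divergence as the criterion. The principal result of that paper is the asymptotic normality of the resulting posterior mean. This Note gives a simpler proof.

The difficulty in such results is that the rescaled posterior has a random centre which converges only in law. Dominated convergence therefore does not apply directly, and there are two standard ways around this.

The first is to expand at the true parameter and cut the rescaled space at radii $M$ and $\delta\sqrt n$. One proves uniform convergence in probability on the inner region, bounds the other two regions separately, and lets $n$ and then $M$ tend to infinity. This is the method of \citet[Section 6.8]{LehmannCasella1998}, \cite{ChernozhukovHong2003} and \cite{Cherfi2011}. The recent proof of \cite{Brunel2026} for log-concave posteriors also cuts at a large radius, and uses convexity beyond it.

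The second is to expand at a maximizer of the criterion, where the linear term vanishes and dominated convergence does apply. The shortest proofs we know are of this kind: see \citet[Theorem 4.2]{HjortPollard1993} for concave criteria, \citet[Section 4.1]{GhoshEtAl2006} for smooth likelihoods, and \citet[Theorems 4 and 5]{Miller2021} for the total variation limit of generalized posteriors. To reach the law of the posterior mean in this way, one must also prove that the maximizer exists, is consistent, and is asymptotically normal.

Our proof needs neither the radius $M$ nor a maximizer. Both are replaced by the inequality
\begin{equation}\label{key}
e^{-2|s-w|^2}\le e^{2|w|^2}\,e^{-|s|^2},\qquad s,w\in\mathbb{R}^d,
\end{equation}
which restates $|s|^2\le2|s-w|^2+2|w|^2$. Taking $w$ proportional to the random centre, we bound the local error by a product of two factors. The first is bounded in probability by the central limit theorem. The second is an integral free of the centre, and it tends to zero almost surely by dominated convergence. The only other tools are Taylor's formula and the strong law of large numbers.

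Section \ref{estimation} defines the estimator and Section \ref{asymp} states the results. Section \ref{conclusion} comments on the method, and Section \ref{proofs} contains the proofs.

\section{Estimation}\label{estimation}

\subsection{Background on dual divergences}

We keep the setting of \cite{Cherfi2011}. The model $\{\mathbb{P}_\alpha:\alpha\in\Theta\}$, $\Theta\subset\mathbb{R}^d$, is identifiable and has densities $p_\alpha$ with respect to a $\sigma$-finite measure $\lambda$. The observations $X_1,X_2,\dots$ are i.i.d.\ with law $\Po$, and $\Pn$ is the empirical measure of the first $n$. For a nonnegative, strictly convex $\mathcal{C}^2$ function $\phi$ with $\phi(1)=0$, put
$$D_\phi(\mathbb{P}_\theta,\mathbb{P}_\alpha):=\int\phi(p_\theta/p_\alpha)\,p_\alpha\dd\lambda .$$
Fix an escort parameter $\theta\in\Theta$ and write $r_\alpha:=p_\theta/p_\alpha$. Let $\mathcal{U}$ be the set of $\alpha$ for which this divergence is finite. For such $\alpha$ the function $\phi'(r_\alpha)p_\theta$ is assumed integrable, and
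$$h(\theta,\alpha,x):=\int\phi'(r_\alpha)\,p_\theta\dd\lambda-r_\alpha(x)\phi'(r_\alpha(x))+\phi(r_\alpha(x)).$$
The method rests on the dual representation of \cite{Keziou2003}, \cite{LieseVajda2006} and \cite{BroniatowskiKeziou2009}:
\begin{equation}\label{dual}
\Po h(\theta,\alpha)\le\Po h(\theta,\theta_0)=D_\phi(\mathbb{P}_\theta,\Po),\qquad\alpha\in\mathcal{U},
\end{equation}
with equality only at $\alpha=\theta_0$. This is the $\Po$-integral of the tangent inequality $\phi(r_\alpha)+\phi'(r_\alpha)(r_{\theta_0}-r_\alpha)\le\phi(r_{\theta_0})$. We use no other property of divergences.

\subsection{The estimator}

Write $L_n(\alpha):=\Pn h(\theta,\alpha)-\Pn h(\theta,\theta_0)$. Given a prior density $\pi$, the $\phi$-posterior and the Bayes type estimator under squared error loss are
\begin{equation}\label{estimator}
p_{\phi,n}(\alpha):=\frac{e^{nL_n(\alpha)}\pi(\alpha)}{\int_{\mathcal{U}}e^{nL_n(\beta)}\pi(\beta)\dd\beta},
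\qquad
\est:=\int_{\mathcal{U}}\alpha\,p_{\phi,n}(\alpha)\dd\alpha .
\end{equation}
The term $\Pn h(\theta,\theta_0)$ cancels in the ratio, so neither depends on $\theta_0$. The choice $\phi(x)=-\log x+x-1$ gives the usual posterior and its mean.

\section{Asymptotic properties}\label{asymp}

Let $\dot h$ and $\ddot h$ be the gradient and the Hessian of $\alpha\mapsto h(\theta,\alpha,\cdot)$ at $\theta_0$, and put
$$U_n:=\Pn\dot h,\qquad S:=-\Po\ddot h,\qquad V:=\Po\dot h\dot h^\top .$$
Define $R_n$ on all of $\mathcal{U}$ by
\begin{equation}\label{expansion}
L_n(\alpha)=(\alpha-\theta_0)^\top U_n-\tfrac12(\alpha-\theta_0)^\top S(\alpha-\theta_0)+R_n(\alpha).
\end{equation}
\cite{Cherfi2011} lists four conditions.
\begin{enumerate}
\item[(R.1)] Almost surely, $\Pn h(\theta,\alpha)\to\Po h(\theta,\alpha)$ uniformly in $\alpha$.
\item[(R.2)] On an open ball $N(\theta_0)\subset\mathcal{U}$ about $\theta_0$, the third order $\alpha$-derivatives of $h$ have a $\Po$-integrable envelope, and the first and second order $\alpha$-derivatives of $\phi'(r_\alpha)p_\theta$ have a $\lambda$-integrable envelope.
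\item[(R.3)] $S$ and $V$ exist and are invertible.
\item[(R.4)] For each $\epsilon>0$ there is $\delta>0$ with $P\big(\sup_{|\alpha-\theta_0|\le\delta}|R_n(\alpha)|\ge\epsilon\big)\to0$.
\end{enumerate}
The proof in that paper also uses the following separation condition, as its inequality (38).
\begin{enumerate}
\item[(R.5)] For each $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, $L_n(\alpha)\le-\epsilon$ for all $\alpha\in\mathcal{U}$ with $|\alpha-\theta_0|\ge\delta$.
\end{enumerate}

\begin{remark}\label{conditions}{\rm
\begin{enumerate}
\item \cite{Cherfi2011} attributes (R.5) to (R.4), but (R.4) is a local condition and does not imply it. Proposition \ref{counter} below shows that the theorems are false under (R.1--4) alone, so the omission cannot be repaired by a different proof.
\item Condition (R.5) follows from (R.1) if the maximum in (\ref{dual}) is well separated, that is, if $\sup_{|\alpha-\theta_0|\ge\delta}\Po h(\theta,\alpha)<\Po h(\theta,\theta_0)$ for all $\delta>0$: take $\epsilon$ to be half the gap. This is automatic when the parameter set is compact and $h$ is continuous in $\alpha$ with an integrable envelope, because $\Po h(\theta,\cdot)$ is then continuous with a unique maximizer. These are the hypotheses of \citet[Example 19.8]{vanderVaart1998}, which \cite{Cherfi2011} invokes to justify (R.1). In that setting (R.5) adds nothing.
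\item We do not otherwise use (R.1) or (R.4). The latter follows from (R.2--3), by (\ref{taylor}) below.
\end{enumerate}}
\end{remark}

Let $\Delta_n:=\theta_0+S^{-1}U_n$, and let $p^*_{\phi,n}$ be the density of $t=\sqrt n(\alpha-\Delta_n)$ under the $\phi$-posterior. Let $\gamma$ be the density of $\mathcal{N}(0,S^{-1})$. The first result is Theorem 1 of \cite{Cherfi2011}, strengthened by the weight $1+|t|$ that is needed to pass to the mean.

\begin{theorem}\label{T1}{\rm
Assume (R.2), (R.3) and (R.5). Suppose that $\pi$ is continuous at $\theta_0$, that $\pi(\theta_0)>0$, and that $\int|\alpha|\pi(\alpha)\dd\alpha<\infty$. Then the quantities in (\ref{estimator}) are well defined with probability tending to one, and
\begin{equation}\label{BvM}
\int(1+|t|)\,\big|p^*_{\phi,n}(t)-\gamma(t)\big|\dd t\toP0 .
\end{equation}}
\end{theorem}

The main theorem, Theorem 2 of \cite{Cherfi2011}, follows from it.

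\begin{theorem}\label{T2}{\rm
Under the hypotheses of Theorem \ref{T1},
$$V^{-1/2}S\sqrt n\,\big(\est-\theta_0\big)\tod\mathcal{N}(0,I).$$}
\end{theorem}

The last statement justifies the presence of (R.5). It plays no part in the proofs of the theorems.

\begin{proposition}\label{counter}{\rm
There is an identifiable model with $\Theta=(-1,1)$ that satisfies (R.1--4) for $\phi(x)=-\log x+x-1$, and in which $\est$ is inconsistent under the uniform prior.}
\end{proposition}

\section{Concluding remarks}\label{conclusion}

Most ingredients of the proof are classical. The use of a weighted $L_1$ limit to study Bayes estimators goes back at least to \cite{BickelYahav1969}. The centring at $\Delta_n$, the exponential bound away from $\theta_0$, and the deduction of Theorem \ref{T2} from Theorem \ref{T1} are as in \cite{LehmannCasella1998}. Separating the linear term from the rest of the criterion is standard in the theory of local asymptotic normality, see \cite{LeCamYang2000}. \cite{Brunel2026} also does this, and uses an inequality of the type (\ref{key}) to bound a normalizing constant. Our contribution is to apply (\ref{key}) to the whole local error, which gives the product bound (\ref{product}).

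The argument uses smoothness through the almost sure bound (\ref{taylor}). The results of \cite{HjortPollard1993}, \cite{ChernozhukovHong2003} and \cite{Brunel2026} also cover nonsmooth criteria, which lie outside (R.2) and are not treated here.

\section{Proofs}\label{proofs}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and put $S_n:=-\Pn\ddot h$. By (R.2) and Taylor's formula, there is a $\Po$-integrable function $H\ge0$ such that, for $\theta_0+u\in N(\theta_0)$,
$$\big|h(\theta,\theta_0+u)-h(\theta,\theta_0)-u^\top\dot h-\tfrac12u^\top\ddot h\,u\big|\le H|u|^3 .$$
Integrating with respect to $\Pn$ gives
\begin{equation}\label{taylor}
|R_n(\theta_0+u)|\le\big(|S_n-S|+|u|\,\Pn H\big)\,|u|^2,
\end{equation}
where $S_n\to S$ and $\Pn H\to\Po H$ almost surely by the strong law. Integrating with respect to $\Po$ instead, and using the maximality (\ref{dual}), shows that $\Po\dot h=0$ and that $S$ is positive semidefinite. By (R.3), $S$ is positive definite, and the central limit theorem gives
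\begin{equation}\label{clt}
V^{-1/2}SW_n\tod\mathcal{N}(0,I),\qquad\text{where } W_n:=\sqrt n\,S^{-1}U_n .
\end{equation}
In particular $W_n=O_P(1)$.

\subsection{Proof of Theorem \ref{T1}}

Throughout, the variables $\alpha$, $s$ and $t$ are linked by
$$s=\sqrt n(\alpha-\theta_0)=t+W_n .$$
Let $g(t):=e^{-t^\top St/2}$. Completing the square in (\ref{expansion}) gives, for $\alpha\in\mathcal{U}$,
\begin{equation}\label{fn}
f_n(t):=g(W_n)\,\frac{\pi(\alpha)}{\pi(\theta_0)}\,e^{nL_n(\alpha)}=g(t)\,\frac{\pi(\alpha)}{\pi(\theta_0)}\,e^{nR_n(\alpha)} .
\end{equation}
Set $f_n(t):=0$ for $\alpha\notin\mathcal{U}$. Then $p^*_{\phi,n}=f_n/c_n$ and $\gamma=g/c$, where $c_n:=\int f_n$ and $c:=\int g$.

\begin{lemma}\label{L1}{\rm
Under the hypotheses of Theorem \ref{T1},
$$J_n:=\int(1+|t|)\,|f_n(t)-g(t)|\dd t\toP0 .$$}
\end{lemma}

We have $|c_n-c|\le J_n$. Hence the quantities in (\ref{estimator}) are well defined when $J_n<c$, and the left side of (\ref{BvM}) is then at most
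$$\frac{J_n}{c_n}+\Big|\frac1{c_n}-\frac1c\Big|\int(1+|t|)\,g(t)\dd t .$$
By the lemma, this tends to zero in probability.\hfill$\square$

\subsection*{Proof of Lemma \ref{L1}}

Fix $C,\kappa>0$ with $(1+|t|)g(t)\le Ce^{-4\kappa|t|^2}$ for all $t$. Fix $\delta>0$ so small that $\delta\,\Po H<\kappa$, and that $|\alpha-\theta_0|<\delta$ implies $\alpha\in N(\theta_0)$ and $\pi(\alpha)\le2\pi(\theta_0)$. Put
$$v_n(s):=\frac{\pi(\theta_0+s/\sqrt n)}{\pi(\theta_0)}\,e^{nR_n(\theta_0+s/\sqrt n)}\quad\text{if }|s|<\delta\sqrt n,$$
and $v_n(s):=0$ otherwise. Inequality (\ref{key}), applied to $\sqrt{2\kappa}\,s$ and $\sqrt{2\kappa}\,W_n$, reads $e^{-4\kappa|t|^2}\le e^{4\kappa|W_n|^2}e^{-2\kappa|s|^2}$. With the second expression in (\ref{fn}), it yields
\begin{equation}\label{product}
J_n\le Ce^{4\kappa|W_n|^2}\underbrace{\int e^{-2\kappa|s|^2}\,|v_n(s)-1|\dd s}_{K_n}
\;+\;\underbrace{\int_{|s|\ge\delta\sqrt n}(1+|t|)\,f_n(t)\dd t}_{T_n}.
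\end{equation}
The factor in front of $K_n$ is $O_P(1)$, so it suffices to show that $K_n$ and $T_n$ tend to zero in probability.

Fix a sample sequence along which $S_n\to S$ and $\Pn H\to\Po H$. By (\ref{taylor}) and the continuity of $\pi$ at $\theta_0$, we have $v_n(s)\to1$ for every $s$. For all large $n$ we have $|S_n-S|+\delta\,\Pn H\le\kappa$, and then (\ref{taylor}) gives $0\le v_n(s)\le2e^{\kappa|s|^2}$ for every $s$. The integrand of $K_n$ is thus dominated by $2e^{-\kappa|s|^2}$, and $K_n\to0$ almost surely.

For $T_n$, use the first expression in (\ref{fn}) and $g(W_n)\le1$. On the event in (R.5),
$$T_n\le\frac{n^{d/2}e^{-n\epsilon}}{\pi(\theta_0)}\int\big(1+|W_n|+\sqrt n\,|\alpha-\theta_0|\big)\,\pi(\alpha)\dd\alpha .$$
The right side is $O_P(n^{(d+1)/2}e^{-n\epsilon})$, since $\pi$ has a finite first moment.\hfill$\square$

\begin{remark}{\rm
Condition (R.5) enters only in the last display, and the argument covers any substitute for it under which (\ref{BvM}) is true. Indeed, keep the other hypotheses, and suppose that the $\phi$-posterior exists with probability tending to one. Then (\ref{BvM}) holds if and only if the weighted posterior tail $T_n/c_n$ tends to zero in probability. Necessity follows from $|t|\ge\delta\sqrt n-|W_n|$ on the domain of $T_n$. For sufficiency, (\ref{product}) gives $|c_n-c|\le J_n\le o_P(1)(1+c_n)$, so $c_n=O_P(1)$ and $J_n\toP0$.}
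\end{remark}

\subsection{Proof of Theorem \ref{T2}}

Since $\int t\,\gamma(t)\dd t=0$, Theorem \ref{T1} gives
$$\sqrt n\,\big(\est-\theta_0\big)=W_n+\int t\,\big(p^*_{\phi,n}(t)-\gamma(t)\big)\dd t=W_n+o_P(1).$$
The result follows from (\ref{clt}) and Slutsky's lemma.\hfill$\square$

\subsection{Proof of Proposition \ref{counter}}

We use the familiar picture of an injective curve whose end returns to one of its interior points. The effect resembles that of the normal example of \cite{BunkeMilhaud1998}, in which a misspecified model has two pseudo-true values.

Take $\Theta=\mathcal{U}=(-1,1)$, $\theta=\theta_0=0$, and
$$\mathbb{P}_\alpha:=\mathcal{N}(\mu(\alpha),I)\text{ on }\mathbb{R}^2,\qquad\mu(\alpha):=\alpha(1-\alpha)\,(1,\alpha)^\top .$$
The model is identifiable, because $\mu_1$ vanishes on $\Theta$ only at $0$, and $\alpha=\mu_2(\alpha)/\mu_1(\alpha)$ elsewhere. For $\phi(x)=-\log x+x-1$ we have
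$$h(0,\alpha,x)=x^\top\mu(\alpha)-\tfrac12|\mu(\alpha)|^2,\qquad\phi'(r_\alpha)\,p_0=p_0-p_\alpha .$$
As $\mu$ and its derivatives are bounded on $\Theta$, (R.1) and (R.2) hold. Also $S=V=|\mu'(0)|^2=1$, which gives (R.3), and (R.4) follows from (\ref{taylor}).

The vector $Z_n:=n^{-1/2}\sum_{i\le n}X_i$ is standard normal for every $n$. Under the uniform prior, $\widehat{\alpha}^*_\phi(0)=m_n(Z_n)$, where
$$m_n(z):=\frac{\int_{-1}^1\alpha\,e^{-|z-\sqrt n\mu(\alpha)|^2/2}\dd\alpha}{\int_{-1}^1e^{-|z-\sqrt n\mu(\alpha)|^2/2}\dd\alpha}.$$
Fix $z$. Substitute $\alpha=y/\sqrt n$ on $(-1,\frac12)$ and $\alpha=1-y/\sqrt n$ on $[\frac12,1)$. For fixed $y$, the vector $\sqrt n\mu(\alpha)$ tends to $(y,0)^\top$ in the first case and to $(y,y)^\top$ in the second. In both cases $|\sqrt n\mu(\alpha)|\ge|y|/2$, so the integrands are dominated by $e^{|z|^2/2-y^2/16}$. Therefore $m_n(z)\to B(z)/(A(z)+B(z))$, where
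$$A(z):=\int_{-\infty}^\infty e^{-|z-(y,0)^\top|^2/2}\dd y,\qquad B(z):=\int_0^\infty e^{-|z-(y,y)^\top|^2/2}\dd y .$$
Both integrals are finite and positive. Thus $\widehat{\alpha}^*_\phi(0)$ converges in law to a strictly positive random variable, whereas $\theta_0=0$. The posterior mass of $[\frac12,1)$ has the same limit, so the unweighted form of (\ref{BvM}) fails as well.\hfill$\square$

\end{document}
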